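# THE PRICE OF CONVEXITY IN ADAPTIVE NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**I.** Suppose that a function $f$ on $[0,1]$ is to be recovered from the data

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=(2i-1)/(2n),\quad i=1,\dots,n, \tag{1}$$

with independent standard Gaussian errors $\xi_i$ and known $\sigma>0$. The loss is $r_n(f,\hat f)=n^{-1}\sum_i[f(x_i)-\hat f(x_i)]^2$, and $f$ lies in one of the Sobolev balls

$$W_2^q(P,V)=\{f:\ \|D^qf\|^2\le P,\ \|f\|^2\le V\}.$$

Here $q\ge1$ is an integer, $P,V>0$, and $\|\cdot\|$ is the norm of $L_2(0,1)$. An estimate is asymptotically minimax (a.m.) on the ball if the ratio of its maximal risk to the minimax risk tends to one.

When $P$ and $q$ are known, a linear estimate is a.m. [2], [3], [4]. Efromovich and Pinsker [5] removed the dependence on the ball in the filtering problem, and Golubev and Nussbaum [1] did so in model (1). The estimate in [1] selects the order and the bandwidth of a spline by minimizing an unbiased risk estimate over $n^2$ pairs. Its authors contrast the problem with parametric estimation, where a maximum likelihood or Bayes estimate is all that one needs.

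Is such a nonconvex search necessary? Maximum likelihood and Bayes estimates have nonparametric versions that avoid it, namely least squares with a convex penalty and the posterior mean under a log-concave prior. Smoothing splines, the Lasso, total variation methods, and Gaussian and Laplace priors are examples, as long as their parameters do not depend on the data. These estimates can be strongly nonlinear, so the failure of linear estimates to adapt does not settle the question.

Much is known about particular families. Gaussian priors [6] and series priors of Laplace type [7] give optimal rates when they are matched to the smoothness. Adaptation has been obtained by mixing over the smoothness [8] or by using heavier tails [9], [10]. In sparse regression, the Laplace prior has a good posterior mode and a poor posterior [11]. For long, sparsely occupied blocks, block soft thresholding has twice the maximal risk of James–Stein shrinkage [12].

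Lower bounds covering general convex penalties were found by Celentano and Montanari [13]; see also [14]. They concern high-dimensional linear regression with a known distribution of the coefficients, and give no gap when that distribution is Gaussian. In our problem too, convexity costs nothing on a single known ball. We know of no earlier lower bound on adaptation that covers all convex penalties or all log-concave priors.

This paper finds the price of adaptation in model (1) for both classes. The penalty or prior may depend arbitrarily on $n$ and $\sigma$, but not on the data. No product structure or symmetry is assumed. The results are as follows.

i) *Convex penalties lose exactly a factor of two.* One convex penalty is asymptotically within this factor of the minimax risk on every ball. No smaller factor is possible on all the balls at once.

ii) *Log-concave priors lose a power of $n$.* No such prior gives the minimax rate for two values of $q$. If ignorance of $q$ within a finite range costs linear estimates a factor of order $n^\kappa$, then the optimal cost is of order $n^{\kappa/3}$ for the posterior mean and $n^{\kappa/2}$ for the whole posterior. Laplace priors attain these orders.

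iii) *Both obstacles survive a bounded amount of nonconvexity.* A data-driven choice among $K$ convex penalties still loses the factor two. A mixture of $K$ log-concave priors has posterior risk of the minimax order for at most $K$ values of $q$.

**II.** Identify $f$ with the vector $\theta=\theta(f)=(f(x_i)/\sigma)_{i\le n}$, and put $Y=(y_i/\sigma)_{i\le n}$. Then $Y=\theta+\xi$, and the risk of an estimate $\delta:\mathbb R^n\to\mathbb R^n$, in units of $\sigma^2/n$, is

$$R(\delta,\theta)=E|\delta(\theta+\xi)-\theta|^2,$$

where $|\cdot|$ is the Euclidean norm. Fix $V$. Let $M_n(\delta;q,P)$ be the supremum of this risk over $W_2^q(P,V)$, and let $M_n^*(q,P)$ be the infimum of $M_n$ over all estimates. Put

$$n_q=n^{1/(2q+1)},\qquad Q_n=\frac{nP}{\pi^{2q}\sigma^2},\qquad \Delta_n(b)=b^{2q/(2q+1)}\big[(2q+1)Q_n\big]^{1/(2q+1)}.$$

Our benchmark is Pinsker's theorem in its regression form; see [3] and [1, Lemma 1].

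LEMMA 1. *For fixed $q,P,V$, as $n\to\infty$, one has $M_n^*(q,P)=(1+o(1))\,\Delta_n\big(q/(q+1)\big)$. In particular, $M_n^*(q,P)\asymp n_q$.*

A *convexly penalized estimate* has the form

$$\delta(Y)=\operatorname*{arg\,min}_{t\in\mathbb R^n}\big\{\tfrac12|Y-t|^2+J(t)\big\}, \tag{2}$$

where $J:\mathbb R^n\to(-\infty,\infty]$ is a closed proper convex function. It is a standard fact that this map is *nonexpansive*, i.e., $|\delta(Y)-\delta(Y')|\le|Y-Y'|$.

A *log-concave prior* is a nonzero measure, not necessarily finite, with a log-concave density on some affine subspace of $\mathbb R^n$. Denote its posterior by $\mu_Y$, and the posterior mean and covariance matrix by $\delta(Y)$ and $\Sigma(Y)$. The *posterior risk* is

$$E\int|t-\theta|^2\,\mu_{\theta+\xi}(dt)=R(\delta,\theta)+E\operatorname{tr}\Sigma(\theta+\xi). \tag{3}$$

Finally, a *choice among* estimates $\delta_1,\dots,\delta_K$ is an estimate $\delta_{j(Y)}(Y)$, where $j(\cdot)$ is any measurable rule.

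All our constructions use one basis, built from the polynomial-trigonometric spaces of [15]. Let $E_\ell\subset\mathbb R^n$ be spanned by the restrictions to the design of the trigonometric polynomials of degree at most $\ell$ and the algebraic polynomials of degree at most $\sqrt\ell$. These spaces increase to $\mathbb R^n$, and $\dim E_\ell\le2\ell+1+\sqrt\ell$. Choose an orthonormal basis $e_1,\dots,e_n$ whose first $\dim E_\ell$ vectors span $E_\ell$ for every $\ell$. Write $t_i=\langle t,e_i\rangle$.

Split $\{1,\dots,n\}$ into consecutive blocks $I$ of length $d=\lceil\log^2n\rceil$; the last block may be shorter. Let $\bar\delta$ be the estimate (2) with the group Lasso penalty [16]

$$J(t)=\lambda\sum_I\Big(\sum_{i\in I}t_i^2\Big)^{1/2},\qquad\lambda=\sqrt d+2\sqrt{\log n}.$$

For a sequence of estimates put $\rho(q,P)=\limsup_{n\to\infty}M_n(\delta;q,P)/M_n^*(q,P)$, and define

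$$c_-(q)=2\big[(q+1)(q+2)\big]^{-1/(2q+1)},\qquad c_+(q)=\Big[\frac{4(q+1)}{2q+3}\Big]^{2q/(2q+1)}.$$

We have $c_-(q)>1$ and $c_+(q)<2$, and $c_-(q)$ increases to $2$.

THEOREM 1. (a) *Fix $K$, and for each $n$ let $\delta$ be a choice among $K$ nonexpansive estimates. Then for all $q$ and $P$*

$$\sup_{0<P'\le P}\rho(q,P')\ge c_-(q),\qquad \max_{q\le q'\le q+K}\rho(q',P)\ge c_-(q). \tag{4}$$

(b) *The estimate $\bar\delta$ satisfies $\rho(q,P)\le c_+(q)$ for all $q$ and $P$.*

*Consequently, the least value of $\sup_{q,P}\rho(q,P)$ over convexly penalized estimates is exactly $2$. The same holds over choices among $K$ nonexpansive estimates, for every fixed $K$.*

For the estimate of [1] this supremum equals $1$. The first inequality in (4) shows that convexity prevents sharp adaptation even when $q$ is known. In that case we do not determine the exact price. It lies between $c_-(q)$ and $c_+(q)$, which for $q=2$ are approximately $1.22$ and $1.54$.

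The estimate $\bar\delta$ is the posterior mode under the log-concave prior $e^{-J}$. Posterior means behave quite differently. We treat three types of procedures together, denoting the risk at $\theta$ by $R^{(k)}(\theta)$:

- Type $k=1$ is an affine estimate, with its risk.
- Type $k=2$ is a log-concave prior, with its posterior risk (3).
- Type $k=3$ is a log-concave prior, with the risk of its posterior mean.

The first type is classical and is included for comparison. Let $M_n^{(k)}(q,P)$ be the supremum of $R^{(k)}$ over $W_2^q(P,V)$. For $u\ge1$ put

$$B_k(q,u)=n\,(un^{k-1})^{-\gamma}=n_q\,(n_q/u)^{\gamma},\qquad \gamma=\gamma_k(q)=\frac{2q}{k+2q(k-1)}.$$

THEOREM 2. *Let $k\in\{1,2,3\}$. There are constants $c,C>0$, depending only on $q,P,V,\sigma$, with the following properties.*

(a) *For all large $n$, every procedure of type $k$ and every $f_0\in W_2^q(P/4,V/4)$ satisfy*

$$M_n^{(k)}(q,P)\ge c\,[u+B_k(q,u)],\qquad u=\max\{1,R^{(k)}(\theta(f_0))\}. \tag{5}$$

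(b) *For every $n$ and $u\ge1$ there is a procedure of type $k$, not depending on $q,P,V$, such that $R^{(k)}(0)\le Cu$ and, for all $q,P,V$,*

$$M_n^{(k)}(q,P)\le C\,[u+B_k(q,u)].$$

*For $k=2,3$ it is given by a prior under which the $t_i$ are independent Laplace variables.*

Thus a single number, the risk at $f=0$, determines the best attainable rates on the whole Sobolev scale. In particular, suppose that a log-concave prior gives the minimax rate on $W_2^q(P,V)$. Then (5) forces its risk to be of that same order at *every* function in $W_2^q(P/4,V/4)$, however smooth. The superefficiency that accompanies adaptation [17] cannot occur at any of these functions.

The statement for $k=2$ is also a statement about posterior contraction. As shown at the start of Section III, the distance $|t-\theta|$ has variance at most $2$ under the joint law of $Y$ and $t\sim\mu_Y$. It therefore equals $[R^{(2)}(\theta)]^{1/2}+O_P(1)$.

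For $q_1<q_2$ put

$$\kappa(q_1,q_2)=\frac{2q_1}{2q_1+1}\Big(\frac1{2q_1+1}-\frac1{2q_2+1}\Big).$$

COROLLARY. *For fixed $q_1<q_2$, $P$ and $V$, with the infimum taken over all procedures of type $k$,*

$$\inf\ \max_{q_1\le q\le q_2}\frac{M_n^{(k)}(q,P)}{M_n^*(q,P)}\asymp n^{\kappa(q_1,q_2)/k}.$$

*The lower bound already holds for the two values $q=q_1,q_2$.*

The last theorem shows that at least as many log-concave components are needed as there are values of $q$.

THEOREM 3. *Fix $P,V$ and integers $1\le q_0<\dots<q_K$, and let $\kappa=\min_{i<l}\kappa(q_i,q_l)$. There is $c>0$ such that, for all large $n$, every choice $\delta$ among $K$ posterior means of log-concave priors satisfies*

$$\max_{0\le l\le K}M_n(\delta;q_l,P)/M_n^*(q_l,P)\ge c\,n^{\kappa/3}.$$

*For every mixture of $K$ log-concave priors, the same inequality holds with the maximal posterior risk in place of $M_n$ and with $n^{\kappa/2}$ on the right.*

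**III.** The lower bounds come from two nonasymptotic inequalities for a Gaussian mean. Like the constrained risk inequality of [18], they show that a small risk at one point has to be paid for elsewhere. Below, $c$ and $C$ denote positive constants that may change from line to line.

We use two standard facts. A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbf P\{F>EF+x\}\le e^{-x^2/2}$. For a log-concave prior, the Brascamp–Lieb inequality [19] gives

$$\operatorname{Var}_{\mu_Y}g\le1\quad\text{for every 1-Lipschitz }g. \tag{6}$$

The Jacobian matrix of the posterior mean is $\Sigma(Y)$, and $0\le\Sigma(Y)\le \mathrm{Id}$ by (6). Hence both $\delta(Y)$ and $Y-\delta(Y)$ are nonexpansive.

For 1-Lipschitz $g$, the derivative of $\int g\,d\mu_Y$ in a unit direction $e$ is $\operatorname{Cov}_{\mu_Y}(g,\langle e,t\rangle)$. By (6), this integral is 1-Lipschitz in $Y$. Taking $g(t)=|t-\theta|$ and adding the two variances gives the bound $2$ used after Theorem 2.

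In the next two lemmas, $H\subset\mathbb R^n$ is a subspace of dimension $N\ge1$, and $\Pi$ is the orthogonal projection onto it.

LEMMA 2. *Let $\delta$ be nonexpansive and $s>1$. If $\theta$ is a centered Gaussian vector with covariance $(s^2-1)\Pi$, independent of $\xi$, then*

$$E|\delta(\theta+\xi)-\theta|^2\ge2N(1-1/s)-2\sqrt{N\,R(\delta,0)}.$$

*Proof.* The vector $Y=\theta+\xi$ has the law of $\xi+(s-1)\Pi\xi$. Since $\delta$ is nonexpansive,

$$\big(E|\delta(Y)|^2\big)^{1/2}\le\sqrt{R(\delta,0)}+(s-1)\sqrt N.$$

The conditional mean $E(\theta\mid Y)=(1-s^{-2})\Pi Y$ has root mean square norm $(s-1/s)\sqrt N$ and risk $N(1-s^{-2})$. By orthogonality and the triangle inequality, the average risk of $\delta$ is at least

$$N(1-s^{-2})+\Big[(1-1/s)\sqrt N-\sqrt{R(\delta,0)}\Big]_+^2.$$

It remains to use $(x-z)_+^2\ge x^2-2xz$ for $x,z\ge0$. ∎

LEMMA 3. *Let $a\ge34$ and $\theta_0\in\mathbb R^n$. Suppose that a procedure of type $k$ satisfies $R^{(k)}(\theta_0+h)\le a^2N/144$ for $h=0$ and for all $h\in H$ with $|h|=a\sqrt N$. Then, with an absolute constant $c>0$,*

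$$R^{(k)}(\theta_0)\ge c\,N a^{-2(k-1)}.$$

*Proof.* By translation assume that $\theta_0=0$. Put $b=a\sqrt N$, and let $S$ be the sphere of radius $b$ in $H$.

First let $k=1$ and $\delta(Y)=AY+z$. The bounds on the bias at $\pm h$ give $|Ah-h|\le|h|/12$ on $H$. So the variance term $\operatorname{tr}A^TA$ is at least $(11/12)^2N$.

Now let $k=2$ or $3$. By (3), the hypothesis holds for the risk of the posterior mean $\delta$ in both cases. We shall prove that

$$E\operatorname{tr}\big(\Pi\Sigma(\xi)\big)\ge cN/a^2. \tag{7}$$

The argument estimates a volume by means of exponential tilts, a device familiar from convex geometry [20].

The function $F(h,\xi)=|\delta(h+\xi)-h|$ is 1-Lipschitz in each argument, and $EF(h,\xi)\le b/12$ for $h\in S\cup\{0\}$. Take a $(b/12)$-net of $S$ with at most $25^N$ points, and add the origin. The probability that $F>b/6$ at some point of this set is at most $26^Ne^{-a^2N/288}\le1/2$. Hence, with probability at least $1/2$,

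$$|\delta(h+\xi)-h|\le b/4\quad\text{for all }h\in S\cup\{0\}. \tag{8}$$

Fix $\xi$ satisfying (8). For $h\in H$, let $\nu_h$ be the law of $\Pi(t-\delta(\xi))$ when $t\sim\mu_{\xi+h}$. Then $\nu_0$ is centered, and

$$\nu_h(dx)=Z(h)^{-1}e^{\langle h,x\rangle}\nu_0(dx),$$

where $Z(h)\ge1$ by Jensen's inequality. The mean of $\nu_h$ is $m(h)=\Pi[\delta(\xi+h)-\delta(\xi)]$.

For $h\in S$ we have $|m(h)|\le b$, and (8) gives $|m(h)-h|\le b/2$. Therefore $\langle m(h),h/b\rangle\ge b/2$ in every direction $h/b$. So the convex hull of $m(S)$ contains the ball of radius $b/2$ in $H$. In particular, $\nu_0$ is not supported on a hyperplane. Being a marginal of a log-concave measure, it has a log-concave density $p$ on $H$ (see [19]).

Any log-concave probability density $\tilde p$ on $H$ with mean $m$ and total variance $Nv$ satisfies

$$-\log\tilde p(m)\le-\int\tilde p\log\tilde p\le\frac N2\log(2\pi ev). \tag{9}$$

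The first inequality is Jensen's, and the second is the maximal entropy property of the Gaussian law. Apply (9) to $\nu_h$, whose total variance is at most $N$ by (6). Since $Z(h)\ge1$ and $\langle h,m(h)\rangle\le b^2$, we obtain

$$p(x)\ge(2\pi e)^{-N/2}e^{-a^2N} \tag{10}$$

for $x\in m(S)$. By log-concavity, (10) holds for all $|x|\le b/2$.

Put $Nv=\operatorname{tr}(\Pi\Sigma(\xi))$. Applied to $\nu_0$, inequality (9) gives $p(0)\ge(2\pi ev)^{-N/2}$. Interpolating between this bound and (10), with weight $a^{-2}$ on the latter, we find

$$p(x)\ge(2\pi e)^{-N/2}\,v^{-(1-a^{-2})N/2}\,e^{-N},\qquad|x|\le\sqrt N/(2a).$$

This ball contains a cube of side $1/a$, and $p$ has integral one. Hence $v^{1-a^{-2}}\ge(2\pi e^3a^2)^{-1}$. Since $(2\pi e^3a^2)^{1/(a^2-1)}$ is bounded for $a\ge34$, it follows that $v\ge c/a^2$. This proves (7).

For $k=2$ the lemma follows from (3) and (7). For $k=3$, Gaussian integration by parts gives

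$$cN/a^2\le E\operatorname{tr}\big(\Pi\Sigma(\xi)\big)=E\langle\Pi\xi,\delta(\xi)\rangle\le\sqrt{N\,R(\delta,0)},$$

and squaring completes the proof. ∎

We apply these lemmas to the following subspaces. For even $N<n$, let $H_N$ consist of the vectors $\theta(f)$ with $f$ in the span of $\sqrt2\cos2\pi\nu x$ and $\sqrt2\sin2\pi\nu x$, $1\le\nu\le N/2$. These functions are orthonormal both in $L_2$ and on the design. If $h_\nu,h_\nu'$ are the corresponding orthonormal coordinates of $h=\theta(f)\in H_N$, then

$$\|f\|^2=\frac{\sigma^2}n|h|^2,\qquad\|D^qf\|^2=\frac{\sigma^2}n\sum_\nu(2\pi\nu)^{2q}(h_\nu^2+h_\nu'^2)\le\frac{\sigma^2}n(\pi N)^{2q}|h|^2. \tag{11}$$

For the upper bounds we need the coordinates $\theta_i=\langle\theta(f),e_i\rangle$ and their tails $T(x)=\sum_{i>x}\theta_i^2$.

LEMMA 4. *Uniformly over $W_2^q(P,V)$, one has $T(x)\le C(nx^{-2q}+1)$ for $x\ge1$. Moreover, for each fixed $A>1$,*

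$$\sum_{n_q/A<i\le An_q}i^{2q}\theta_i^2\le(1+o(1))\,Q_n. \tag{12}$$

*Proof.* Let $g=\sum_{\nu\ne0}g_\nu e^{2\pi \mathrm i\nu x}$ be the periodic function with $D^qg=D^qf-\int_0^1D^qf$. Then $f-g$ is a polynomial of degree at most $q$, and $\sum|2\pi\nu|^{2q}|g_\nu|^2\le P$.

Comparing a function $\phi$ with the step function having the values $\phi(x_i)$ gives $[n^{-1}\sum\phi^2(x_i)]^{1/2}\le\|\phi\|+n^{-1}\|D\phi\|$. Let $\eta\in(0,1]$ and $\ell=\lfloor x/(2+\eta)\rfloor$. For $x\ge x_0(\eta,q)$ we have $\ell\ge q^2$ and $\dim E_\ell\le x$. Taking for $\phi$ the part of $g$ with frequencies $|\nu|>\ell$, we obtain

$$T(x)\le(1+\eta)\frac n{\sigma^2}\sum_{|\nu|>x/(2+\eta)}|g_\nu|^2+\frac{C(\eta)}n,\qquad x\ge x_0. \tag{13}$$

With $\eta=1$ this proves the first assertion for $x\ge x_0$. For smaller $x$ it follows from $|\theta|^2\le Cn$, since the ball is uniformly bounded.

Next multiply (13) by $2qx^{2q-1}$ and integrate over $[x_0,An_q]$. The result is

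$$\sum_i\big[\min(i,An_q)^{2q}-x_0^{2q}\big]_+\theta_i^2\le(1+\eta)(1+\eta/2)^{2q}Q_n+o(1).$$

Since $n_q/A\to\infty$ and $\eta$ is arbitrary, (12) follows. ∎

*Proof of Theorem 1.* (a) Let $\rho$ be the left-hand side of either inequality in (4). We may assume that $\rho\le2$. Fix $\eta\in(0,1/2)$. For $l=0,\dots,K$ put $(q_l,P_l)=(q,\eta^{l(2q+1)}P)$ in the first case, and $(q_l,P_l)=(q+l,P)$ in the second. In this part of the proof, $C$ does not depend on $\eta$.

Let $s_l=q_l+1$ and $\tau_l^2=s_l^2-1$. Let $N_l$ be the largest even integer such that

$$\tau_l^2N_l^{2q_l+1}/(2q_l+1)\le(1-\eta)\,nP_l/(\pi^{2q_l}\sigma^2).$$

Then $\limsup N_l/N_i\le\eta$ for $i<l$. By Lemma 1,

$$\frac{N_l}{M_n^*(q_l,P_l)}\to\Big[\frac{1-\eta}{q_l(q_l+2)}\Big]^{1/(2q_l+1)}\Big(\frac{q_l+1}{q_l}\Big)^{2q_l/(2q_l+1)}. \tag{14}$$

Let $\theta$ be a centered Gaussian vector in $H_{N_l}$ with independent coordinates of variance $\tau_l^2$. By (11) and Chebyshev's inequality, the corresponding function belongs to $W_2^{q_l}(P_l,V)$ with probability tending to one.

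Denote by $A_{jl}^2$ the average risk of $\delta_j$ under this prior. The error $|\delta_j(\theta+\xi)-\theta|$ is a $(2\tau_l+1)$-Lipschitz function of a standard Gaussian vector. So, with probability tending to one, it is at least $A_{jl}-N_l^{1/4}$ for all $j$ simultaneously. Whatever the rule $j(Y)$, it follows that

$$M_n(\delta;q_l,P_l)\ge(1-o(1))\big[\min_jA_{jl}-N_l^{1/4}\big]_+^2.$$

Therefore

$$\min_jA_{jl}^2\le(\rho+o(1))\,M_n^*(q_l,P_l)\le CN_l. \tag{15}$$

There are $K+1$ priors and $K$ estimates. Hence, for each $n$, one index $j$ attains the minimum in (15) for two priors $i<l$. Since $|\delta_j(\xi)|\le|\delta_j(\theta+\xi)-\theta|+2|\theta|$, the prior with index $l$ gives $R(\delta_j,0)\le CN_l\le C\eta N_i$ for large $n$. Lemma 2, applied to the prior with index $i$, now yields

$$A_{ji}^2\ge N_i\Big[\frac{2q_i}{q_i+1}-C\sqrt\eta\Big].$$

Combine this with (14) and (15), and let $n\to\infty$ and then $\eta\to0$. We get $\rho\ge\min_ic_-(q_i)=c_-(q)$.

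(b) On each block, $\bar\delta(Y)=Y-\lambda Y/\max(|Y|,\lambda)$, where $Y$ now denotes the part of the data in that block. Consider a full block with mean $\theta_I$, and put $s=(1+|\theta_I|^2/d)^{1/2}$. Uniformly in $\theta_I$, we have in probability

$$|\xi|^2/d\to1,\qquad\langle\xi,\theta_I\rangle/(sd)\to0,\qquad|Y|/(s\sqrt d)\to1.$$

Also $\lambda/\sqrt d\to1$. The loss $|\xi-\lambda Y/\max(|Y|,\lambda)|^2$ is at most $2|\xi|^2+2\lambda^2$, so after division by $d$ it is uniformly integrable. Expanding the square shows that the risk on the block is

$$d\,[\,2(1-1/s)+o(1)\,],\quad\text{uniformly in }\theta_I. \tag{16}$$

The map $Y-\bar\delta(Y)$ is the projection onto a ball and is nonexpansive. Thus on any block the risk is also at most

$$2|\theta_I|^2+2E(|\xi|-\lambda)_+^2\le2|\theta_I|^2+4n^{-2}. \tag{17}$$

Fix $A>1$. By (16), the blocks that meet $[1,n_q/A]$ contribute at most $2n_q/A+o(n_q)$. By (17) and Lemma 4, the blocks that meet $(An_q,n]$ contribute at most $CA^{-2q}n_q+o(n_q)$.

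For the remaining blocks we use the elementary identity

$$\sup_{s\ge1}\big[2(1-1/s)-x^{2q}(s^2-1)\big]=\varphi(x):=\begin{cases}2-3x^{2q/3}+x^{2q},&0\le x\le1,\\0,&x>1.\end{cases}$$

The function $\varphi$ is nonincreasing, and its integral is $8q^2/[(2q+1)(2q+3)]$. Define $w$ by $Q_n=4qw^{2q+1}/[(2q+1)(2q+3)]$. On each block take $x=i/w$, where $i$ is its first index. By (16) and (12), these blocks contribute at most

$$w^{-2q}Q_n+w\int_0^1\varphi(x)\,dx+o(n_q)=\frac{4qw}{2q+3}+o(n_q)=\Delta_n\Big(\frac{4q}{2q+3}\Big)+o(n_q).$$

Divide by $M_n^*(q,P)$, use Lemma 1, and let $n\to\infty$ and then $A\to\infty$. This gives $\rho(q,P)\le c_+(q)$. ∎

*Proof of Theorem 2.* (a) Write $M=M_n^{(k)}(q,P)$. Lemma 1 and (3) give $M\ge cn_q$. In particular, $M\ge u$ for large $n$.

Let $N$ be the largest even integer not exceeding $c_1(n/M)^{1/(2q)}$, where $c_1$ is a small constant. If $N=0$, then $M\ge cn\ge cB_k(q,u)$, as required.

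Otherwise, for $c_1$ small enough, we have $N<n$ and $a^2:=144M/N\ge34^2$. By (11) we may also ensure that every $h\in H_N$ with $|h|\le12\sqrt M$ corresponds to a function in $W_2^q(P/4,V/4)$. The sum of this function and $f_0$ lies in $W_2^q(P,V)$. Thus Lemma 3 applies at $\theta_0=\theta(f_0)$ and gives

$$u\ge cN^kM^{-(k-1)}\ge c\,n^{k/(2q)}M^{-1/\gamma}.$$

Since $k\gamma/(2q)=1-(k-1)\gamma$, this means that $M\ge cB_k(q,u)$.

(b) For $k=1$, project onto the vectors $e_i$ with $i\le u$ and use Lemma 4.

Let $k=2$ or $3$. First consider a scalar observation $y=\theta+\xi$ and a prior density proportional to $e^{-\alpha|t|}$, where $\alpha\ge1$. We claim that

$$R^{(k)}(\theta)\le C\big[\alpha^{-2(k-1)}+\min(\theta^2,\alpha^2)\big]. \tag{18}$$

Suppose that $|y|\le\alpha/2$. Given the sign of $t$, the posterior law of $|t|$ is stochastically smaller than the exponential law with rate $\alpha/2$. So the posterior variance $\delta'(y)$ is at most $8/\alpha^2$. Together with (6), this gives

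$$0\le\delta'(y)\le\min\{1,(8+4y^2)/\alpha^2\}\quad\text{for all }y.$$

Since $\delta(0)=0$, we conclude that

$$E\delta^2(\xi)\le C\alpha^{-4},\qquad E\delta'(\theta+\xi)\le12\alpha^{-2}+4\min(\theta^2,\alpha^2).$$

Moreover, $|\delta(\theta+\xi)-\theta|\le|\delta(\xi)|+|\theta|$. Integration by parts gives $y-\delta(y)=\alpha E(\operatorname{sign}t\mid y)$, so this error is also at most $|\xi|+\alpha$. These bounds prove (18).

Now put $m_q=(un^{k-1})^{\gamma_k(q)/(2q)}\ge1$ and $B=B_k(q,u)$. Then $B=nm_q^{-2q}$ and $m_q^k=uB^{k-1}$; in particular, $m_q\le u+B$. Give the coordinates $t_i$ independent Laplace priors with the parameters

$$\alpha_i=\max\big\{1,\beta_i^{-1/(2k-2)}\big\},\qquad\beta_i=\frac1n+\sum_{q:\ m_q\ge i}2^{-q}\frac u{m_q}.$$

We have $\sum_i\alpha_i^{-2(k-1)}\le\sum_i\beta_i\le1+u$, so (18) gives $R^{(k)}(0)\le Cu$. For $i\le m_q$,

$$\alpha_i^2\le1+(2^qm_q/u)^{1/(k-1)}\le1+2^qB/m_q.$$

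Summing (18) over the coordinates and using Lemma 4, we find that on $W_2^q(P,V)$

$$R^{(k)}(\theta)\le C\big[u+m_q+2^qB+T(m_q)\big]\le C(u+B).\qquad∎$$

*Proof of the Corollary.* By Theorem 2 with $f_0=0$ and Lemma 1, the quantity in question has the order of

$$\inf_{u\ge1}\ \max_{q_1\le q\le q_2}\big[u/n_q+(n_q/u)^{\gamma_k(q)}\big].$$

Write $\kappa=\kappa(q_1,q_2)$. The term $u/n_{q_2}$ increases in $u$, and the term $(n_{q_1}/u)^{\gamma_k(q_1)}$ decreases. Both equal $n^{\kappa/k}$ at $u=n^z$, where $z=1/(2q_2+1)+\kappa/k$. This proves the lower bound.

For the upper bound take this $u$. We must check that $\gamma_k(q)[1/(2q+1)-z]$ is largest at $q=q_1$. We have

$$z\ge\frac{2q_1}{3(2q_1+1)^2}\ge\frac1{(2q_1+1)(2q_1+3)}.$$

Hence $q[1/(2q+1)-z]$ is nonincreasing on the integers $q\ge q_1$, and it is positive at $q_1$. The factor $\gamma_k(q)/q$ is positive and nonincreasing, which completes the proof. ∎

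*Proof of Theorem 3.* We use the following consequence of Lévy's concentration inequality and Milman's form of Dvoretzky's theorem [21, Chap. 2]. Given $\varepsilon>0$ and $K$, there is $c>0$ with the following property for all large $N$. If $F$ is 1-Lipschitz on the unit sphere of $\mathbb R^N$ and $F\le z$ on a set of normalized measure at least $1/K$, then $F\le z+\varepsilon$ on the whole unit sphere of some subspace of dimension at least $cN$.

Let $k=3$ in the first case of the theorem and $k=2$ in the second. Let $R_j^{(k)}$ be the risk for the $j$th prior. Put $X_j=|\delta_j(\theta+\xi)-\theta|$ if $k=3$, and $X_j=\int|t-\theta|\,\mu_{j,\theta+\xi}(dt)$ if $k=2$. By the remarks following (6), $X_j$ is 1-Lipschitz in $\xi$, the function $F_j(\theta)=EX_j$ is 2-Lipschitz, and

$$R_j^{(k)}\le F_j^2+2.$$

The posterior of a mixture is a convex combination of the component posteriors. So in both cases the square root of the risk of the combined procedure is at least $E\min_jX_j\ge\min_jF_j(\theta)-K$.

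Let $\Lambda$ be the maximum over $l$ of the maximal risk on $W_2^{q_l}(P,V)$ divided by $n_{q_l}$. By Lemma 1, $\Lambda\ge c$. Since $\kappa<1/3$, we may assume that $\Lambda\le n^{1/3}$. Put $L_l=4\Lambda n_{q_l}$. For large $n$ we then have $\min_jF_j\le\sqrt{L_l}$ on the $l$th ball.

Let $N_l$ be the largest even integer not exceeding $c_1(n/L_l)^{1/(2q_l)}$; it tends to infinity. Let $S_l$ be the sphere of radius $60\sqrt{L_l}$ in $H_{N_l}$. For small $c_1$ we have $N_l\le L_l$, and by (11) the sphere $S_l$ lies in the $l$th ball. Thus for each $l$ there is an index $j$ such that $F_j\le\sqrt{L_l}$ on a subset of $S_l$ of measure at least $1/K$. Two values $i<l$ share the same $j$.

The sphere $S_l$ gives $F_j(0)\le121\sqrt{L_l}$, and hence

$$R_j^{(k)}(0)\le CL_l=o(L_i).$$

On $S_i$ apply the theorem quoted above, after rescaling, with $\varepsilon=1/120$. We obtain a subspace $H\subset H_{N_i}$ of dimension $N\ge cN_i$ such that $F_j\le2\sqrt{L_i}$ on $S_i\cap H$. Therefore $R_j^{(k)}\le25L_i$ on $S_i\cap H$ and at the origin. Lemma 3, with $a^2=3600L_i/N$, gives

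$$C\Lambda n_{q_l}\ge R_j^{(k)}(0)\ge cN_i^kL_i^{-(k-1)}\ge c\,n_{q_i}\Lambda^{-(k-1)-k/(2q_i)}.$$

Solving for $\Lambda$, we obtain $\Lambda\ge c\,n^{\kappa(q_i,q_l)/k}$. Together with Lemma 1, this proves the theorem. ∎
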